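Claude

*Autonomous unpublished manuscript*

*Research article*

# The number of indices needed by conditional $U$-statistics with a Gaussian functional covariate

**Abstract:** Single index conditional $U$-statistics estimate a feature of a conditional law, such as Kendall's tau, given one projection of a functional covariate $X$. We ask how many indices are needed to recover the same feature given $X$ itself. For conditional means, one is known to be enough. For bounded continuous kernels of order $m\ge2$ and a Gaussian covariate of infinite rank, we show that the worst-case answer is exactly $m$. There is a kernel bounded by one, on a Polish response space, for which the functional given $X$ can be any measurable function into $[-1,1]$ while the functional given any $m-1$ indices is zero. Conversely, the functionals given all $m$-tuples of indices determine the functional given $X$. Nearly degenerate tuples are essential here: for each fixed $k$, the uniformly non-degenerate $k$-tuples do not suffice. For order two, we characterize when all single indices can miss a non-zero functional, and show that this happens for Kendall's tau. The results concern the limits of the estimators, so faster rates of convergence cannot remove these obstructions.

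**Keywords:** conditional $U$-statistics; single index; functional data; Cramér–Wold theorem; random projections; Kendall's tau

**Mathematics Subject Classification:** 60E10, 62G08, 62G10, 62H20, 62R10

## 1. Introduction and motivations

Stute [17] introduced conditional $U$-statistics as an extension of the Nadaraya–Watson estimator to kernels of $m$ responses. When the $m$ covariate arguments coincide, they estimate a feature of one conditional law, for instance its variance or its Kendall's tau [7]. They were studied for locally stationary functional time series in [16]. Since small balls in a function space have very little mass, Bouzebda [4] combined this framework with the functional single index of [10]. His main results are a rate of convergence that is uniform in the directions, and a weak convergence theorem. In [4, Section 5.3], the single index Kendall statistic is proposed for testing conditional independence given the whole covariate $X$. This raises the question of what single index quantities can say about conditioning on $X$.

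For $m=1$ the answer is classical. By the Cramér–Wold argument [5], $\mathbb E(Y\mid X)=0$ if and only if $\mathbb E(Y\mid\langle X,\theta\rangle)=0$ for every $\theta$. This underlies the tests of [2, 8]; for functional covariates, see [13, Lemma 2.1]. The closest earlier result is [6, Theorem 2.4]: under moment conditions, a set of directions of positive Gaussian measure is enough.

For nonlinear features, Fermanian and Lopez [9] point out that the copula given an index generally differs from the copula given the covariate. Thams and Lundborg [18] compare conditional dependence given a covariate and given a fixed embedding of it. To our knowledge, it has not been determined what the collection of all indices reveals about a functional of order $m\ge2$.

We settle this for Gaussian covariates of infinite rank and bounded continuous kernels. In the worst case, the functionals given $m-1$ indices say nothing about the functional given $X$, whereas those given $m$ indices always determine it. The lower bound starts from the fact that the Hessian determinant is a null Lagrangian [1], and amplifies it by a Robbins–Monro recursion [15]. The upper bound uses remote coordinates of $X$ as Gaussian noise. It then combines completeness of the normal family with an average over rotations of the $m$ observations.

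Section 2 gives the framework. Section 3 contains the lower bound, and Section 4 its sharpness and the role of the assumptions. Section 5 treats kernels of order two, and Section 6 concludes. All proofs are in Section 7.

## 2. Background and preliminaries

### 2.1. Notation

Let $\mathcal H$ be a separable real Hilbert space. We write $\mathcal A_k$ for the set of maps
$$Ax=(\langle\theta_1,x\rangle,\dots,\langle\theta_k,x\rangle)^\top,\qquad \theta_1,\dots,\theta_k\in\mathcal H .$$
The directions may be zero or linearly dependent, so conditioning on fewer than $k$ indices is included. The density of $N(0,\Sigma)$ is $\phi_\Sigma$. Identities between random variables hold almost surely.

### 2.2. Model

A *model* consists of a covariate $X\in\mathcal H$, a response $Y$ in a Polish space $\mathcal Y$, and a bounded symmetric Borel kernel $\varphi:\mathcal Y^m\to\mathbb R$. For a random element $V$, let $\mu_V$ be the conditional law of $Y$ given $V$. The *conditional $U$-functional given $V$* is the random variable
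$$D(V)=\int\varphi\,d\mu_V^{\otimes m}.$$

Let $(X_j,Y_j)$, $j\le m$, be independent copies of $(X,Y)$, and put $\Phi=\varphi(Y_1,\dots,Y_m)$. For independent observations, the regression function of [4] is
$$r^{(m)}(\varphi,\mathbf x,\boldsymbol\theta)=\mathbb E\big(\Phi\mid\langle X_j,\theta_j\rangle=\langle x_j,\theta_j\rangle,\ j\le m\big).$$
Its natural version integrates $\varphi$ against $m$ conditional laws. At a common direction $\theta$ and a common point, this gives $D(\langle X,\theta\rangle)$. We also use
$$\widehat\Phi(\omega_1,\dots,\omega_m)=\mathbb E\Big[\Phi\exp\Big(\mathrm i\sum_j\langle\omega_j,X_j\rangle\Big)\Big].$$

### 2.3. Local stationarity and kernel estimation

For a locally stationary array $(X_{i,n},Y_{i,n})$, the pair $(X,Y)$ stands for the law at one rescaled time. The estimator of [4, (2.5)] is
$$\tilde r_n^{(m)}(\varphi,\mathbf u,\mathbf x,\boldsymbol\theta)=\frac{S_n(\varphi)}{S_n(1)},\qquad S_n(\varphi)=\sum_{\mathbf i}\varphi(Y_{i_1,n},\dots,Y_{i_m,n})\prod_{j=1}^m\kappa_{i_jj},$$
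where $\mathbf i$ runs over tuples of distinct times and
$$\kappa_{ij}=\frac1{nh^2}K_1\Big(\frac{u_j-i/n}h\Big)K_2\Big(\frac{|\langle\theta_j,X_{i,n}-x_j\rangle|}h\Big).$$
Here $K_1$ is Lipschitz and compactly supported, with integral one. The kernel $K_2\ge0$ is bounded and supported in $[0,1]$, with positive integral.

### 2.4. Assumptions

Let $(e_l)_{l\ge1}$ be orthonormal in $\mathcal H$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable.

**Assumption 1.** *[Gaussian covariate of infinite rank]* $X=\sum_l\sqrt{\lambda_l}\,\zeta_le_l$, with independent standard normal scores $\zeta_l$.

**Assumption 2.** *[Series covariate]* The law of $X$ is absolutely continuous with respect to the law $Q$ of $\sum_l\sqrt{\lambda_l}\,\zeta_le_l$, where the $\zeta_l$ are i.i.d. with mean zero, variance one and a Lebesgue density.

**Assumption 3.** *[Regularity]* Either $\varphi$ is continuous, or $\mathbb P_{(X,Y)}\ll\mathbb P_X\otimes\mathbb P_Y$.

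### 2.5. Comments on the assumptions

Centring costs nothing, since translating $X$ changes none of the $\sigma$-fields involved. Assumption 1 covers the fractional Brownian motion and the Ornstein–Uhlenbeck process of [4, Remark 3.6], viewed in $L^2[0,1]$. Assumption 2 is weaker. By Girsanov's theorem, it also covers diffusions started at zero with unit volatility and bounded drift.

Some regularity is necessary. Under Assumption 1, with $Y=X$ and $\varphi=\mathbb 1\{y_1=y_2\}$, every $D(AX)$ is zero and $D(X)=1$.

## 3. Lower bound on the number of indices

**Theorem 3.1.** *For every $m\ge2$ there are a Polish space $\mathcal Y$ and a continuous symmetric kernel $\varphi:\mathcal Y^m\to[-1,1]$ with the following property. If $X$ satisfies Assumption 1 and $f:\mathcal H\to[-1,1]$ is Borel, there is a response $Y$, a Borel function of $X$, such that:*

*(i) $D(X)=f(X)$;*

*(ii) $D(AX)=0$ for every $A\in\mathcal A_{m-1}$;*

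*(iii) $r^{(m)}(\varphi,\cdot,\boldsymbol\theta)=0$ whenever $\theta_1,\dots,\theta_m$ are linearly dependent.*

**Remark 3.2.** Suppose a rule is given the kernel, the law of $X$ and the exact values of all the functions in (ii) and (iii), and returns a guess $g(X)$ of $D(X)$. It receives the same input for $f\equiv1$ and for $f\equiv-1$. Hence $\mathbb E|g(X)-D(X)|\ge1$ in one of the two models, and the rule does no better than the guess $g=0$.

The example extends to the time-varying setting.

**Corollary 3.3.** *Let $G_i$ be i.i.d. and satisfy Assumption 1, let $\nu:[0,1]\to\mathcal H$ be Lipschitz, and consider the locally stationary covariates $X_{i,n}=\nu(i/n)+G_i$. Let $\varphi$ be the kernel of Theorem 3.1. For every Borel $f:[0,1]\times\mathcal H\to[-1,1]$ there are responses $Y_{i,n}$ such that the observations are independent, $D(X_{i,n})=f(i/n,X_{i,n})$, and*
$$\mathbb E S_n(\varphi)=0,\qquad \tilde r_n^{(m)}(\varphi,\mathbf u,\mathbf x,\boldsymbol\theta)=O_{\mathbb P}\big((nh^2)^{-1/2}\big)$$
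*as $h\to0$ and $nh^2\to\infty$. This holds for all fixed $\mathbf u\in(0,1)^m$, $\mathbf x\in\mathcal H^m$ and linearly dependent $\theta_1,\dots,\theta_m$ with $\operatorname{Var}\langle G_1,\theta_j\rangle>0$ for every $j$.*

## 4. Sharpness of the lower bound

With unrestricted directions and points, the functions $r^{(m)}(\varphi,\cdot,\boldsymbol\theta)$ determine $\widehat\Phi$, and hence $\mathbb E(\Phi\mid X_1,\dots,X_m)$. This is the Cramér–Wold argument, and Theorem 3.1(iii) shows that it needs $m$ linearly independent directions. The argument does not apply to the functionals $D(AX)$, each value of which involves only one conditional law. The threshold for them is nevertheless the same.

**Theorem 4.1.** *Under Assumptions 2 and 3, the following are equivalent:*

*(i) $D(AX)=0$ for every $A\in\mathcal A_m$;*

*(ii) $\mathbb E\big(\Phi\mid\sum_jX_j,\ \sum_jX_j\otimes X_j\big)=0$;*

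*(iii) $D(AX)=0$ for every $k$ and every $A\in\mathcal A_k$.*

*They imply $D(X)=0$. Consequently, if two such models of order $m$ share the covariate $X$ and have the same $D(AX)$ for every $A\in\mathcal A_m$, they have the same $D(X)$.*

**Remark 4.2.** For $m\ge3$, these conditions do not force $\mathbb E(\Phi\mid X_1,\dots,X_m)=0$. Under Assumption 1, take $Y=\zeta_1$ and $\varphi=\tanh\big(\sum_j(y_j-\bar y)^3\big)$. Each $\mu_{AX}$ is symmetric about its mean, so (iii) holds. Yet $\Phi$ is a non-zero function of $X_1,\dots,X_m$.

Theorem 4.1 uses indices of arbitrarily small variance. Uniform asymptotics usually exclude these. For a Gaussian covariate, the small-ball condition [4, (2.10)], with constants independent of the direction, bounds the variance of the index from below. For $c>0$, let
$$\mathcal A_{k,c}=\{A\in\mathcal A_k:\ \max_j\|\theta_j\|\le1,\ \operatorname{Cov}(AX)\succeq cI_k\}.$$
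Under this restriction, no value of $k$ is sufficient, even for order two.

**Theorem 4.3.** *Let Assumption 1 hold, and let $k\ge1$ and $c>0$. For every bounded continuous $f:\mathcal H\to\mathbb R$ there is a bounded continuous symmetric kernel of order two such that, with $Y=X$,*
$$D(X)=f(X),\qquad D(AX)=0\quad\text{for every }A\in\mathcal A_{k,c}.$$

**Remark 4.4.** Draw $k$ directions independently from a non-degenerate Gaussian measure and normalize them. For small $c$, they define an element of $\mathcal A_{k,c}$ with probability as close to one as we wish. The random projection theorem [6, Theorem 2.4] therefore fails for order two, for any fixed number of jointly used directions.

Finally, Assumption 2 cannot be dropped from Theorem 4.1.

**Proposition 4.5.** *In each of the following cases there is a model with a continuous kernel of order two such that $D(AX)=0$ for every $A\in\mathcal A_k$ and $\mathbb P(D(X)\ne0)>0$:*

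*(a) $X$ is standard Gaussian in $\mathbb R^d$ and $k=d-1$;*

*(b) $k$ is arbitrary and $X=S^{-1/2}G$, where $G$ satisfies Assumption 1 and $S$ is uniform on $[1,3]$ and independent of $G$.*

Thus, for $m\ge2$, a non-degenerate Gaussian vector can require all of its $d$ coordinates, while a Gaussian curve of infinite rank never requires more than $m$ indices.

## 5. Applications

### 5.1. Kernels of order two

Fix a bounded symmetric Borel kernel $\varphi$ of order two and a law $P$ on $\mathcal Y$. On the real space $L^\infty(P)$, put
$$B(g,g')=\iint\varphi(y,y')g(y)g'(y')\,P(dy)P(dy'),\qquad \mathcal V=\Big\{g:\int g\,dP=0,\ B(g,1)=0\Big\}.$$
The rank of $B$ on $\mathcal V$ is the codimension in $\mathcal V$ of $\{g\in\mathcal V:B(g,\cdot)=0\text{ on }\mathcal V\}$.

**Theorem 5.1.** *Let Assumption 1 hold and let $B(1,1)=0$. The following are equivalent:*

*(a) There is a response $Y\sim P$ satisfying Assumption 3 such that $D(\langle X,\theta\rangle)=0$ for all $\theta\in\mathcal H$ and $\mathbb P(D(X)\ne0)>0$.*

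*(b) On $\mathcal V$, the form $B$ is indefinite and has rank at least three.*

The condition $B(1,1)=0$ is the case $\theta=0$ of (a).

### 5.2. Covariance, variance and Gini mean difference

Take bounded responses, and subtract from each kernel its mean under $P\otimes P$. For the covariance of $Y=(\xi,\eta)$, we have $B(g,g)=-\int\xi g\,dP\int\eta g\,dP$ on $\mathcal V$, so the rank is at most two. The variance is the case $\xi=\eta$. For the Gini mean difference,
$$B(g,g)=-2\int\Big(\int_{y\le t}g\,dP\Big)^2dt\le0 .$$
By Theorem 5.1, single indices cannot all miss a non-zero $D(X)$ in these three cases.

### 5.3. Kendall rank correlation coefficient

Let $\varphi=\operatorname{sgn}(\xi_1-\xi_2)\operatorname{sgn}(\eta_1-\eta_2)$, and let $P$ be uniform on $[0,1]^2$. Then
$$B(u\otimes u',v\otimes v')=J(u,v)J(u',v'),\qquad J(u,v)=\iint\operatorname{sgn}(s-t)u(s)v(t)\,ds\,dt .$$
The form $J$ is antisymmetric. For $c_k(t)=\cos2\pi kt$ and $s_k(t)=\sin2\pi kt$, integration gives
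$$J(1,c_k)=J(c_l,c_k)=J(s_l,s_k)=0,\qquad J(s_l,c_k)=\frac{\mathbb 1\{k=l\}}{2\pi k}.$$
Hence the functions
$$g_0=\sin2\pi(\eta-\xi),\qquad g_1=\sin2\pi(\eta+\xi),\qquad g_2=2\sin4\pi(\eta+\xi)$$
lie in $\mathcal V$ and are $B$-orthogonal, with $B(g_0,g_0)=-B(g_1,g_1)=-B(g_2,g_2)=1/(2\pi^2)$. So (b) holds.

The proof of Theorem 5.1 gives an explicit example. With $Z=(\zeta_1,\zeta_2)$, let $(\xi,\eta)$ have, given $X$, the smooth positive density
$$1+\tfrac13e^{-|Z|^2/2}\big\{(1-|Z|^2)g_0+(\zeta_2^2-\zeta_1^2)g_1-2\zeta_1\zeta_2\,g_2\big\}.$$
Kendall's tau given $X$ is
$$\frac{(1-2|Z|^2)e^{-|Z|^2}}{18\pi^2},$$
which is almost surely non-zero. Kendall's tau given any single index is zero. So is the target of the statistic in [4, Section 5.3] whenever its two directions coincide.

## 6. Concluding remarks

For Gaussian curves of infinite rank and bounded continuous kernels, the order of the kernel is the exact worst-case limit of dimension reduction by linear indices. Our proofs neither use nor contradict the asymptotic theorems of [4]. They bound what can be inferred from the limits in those theorems.

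Theorem 4.1 is an identification result, and we claim no stability estimate for it. The kernel of Theorem 3.1 is built for the purpose, and the undetected signal in our Kendall example is small. We do not know how large that signal can be, nor the analogue of Theorem 5.1 for a given kernel of order $m\ge3$.

## 7. Mathematical developments

The proofs use three lemmas, placed at the end of this section.

**Proof of Theorem 3.1.** Take $\rho$, $\rho_0$ and $b>0$ from Lemma 7.3, and put $\varepsilon_l=1/(8(l+1))$. If $|w|<1$, $|s|\le1/4$ and $w'=w+s(1-w^2)$, then $1\pm w'=(1\pm w)(1\pm s(1\mp w))$. Hence
$$|w'|<1,\qquad|\operatorname{artanh}w'-\operatorname{artanh}w-s|\le2s^2.\tag{7.1}$$

*Step 1: the response space.* For sequences $z=(z_l)_{l\ge1}$ in $\mathbb R^m$ and $a=(a_l)_{l\ge0}$ in $[-1,1]$, define $w=w(z,a)$ by
$$w_0=0,\qquad w_{l+1}=w_l+\varepsilon_l(a_l-w_l)(1-w_l^2)\rho_0(z_{l+1}).$$
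By (7.1), $|w_l|<1$. Let $\mathbf c$ be the separable Banach space of convergent sequences with the supremum norm. Let $\mathcal Y$ be the set of triples $(z,a,w)$ with $w=w(z,a)\in\mathbf c$, where $z$ and $a$ carry the product topology. Each $w_l$ is continuous in $(z,a)$, so $\mathcal Y$ is a closed subset of a Polish space.

*Step 2: the kernel.* For $y_j=(z^j,a^j,w^j)\in\mathcal Y$, $j\le m$, put $\bar a_l=m^{-1}\sum_ja_l^j$ and $W_0=0$. Define recursively
$$\Delta_l=\sum_{k=1}^l\sum_{i,j\le m}\big(|z_k^i-z_k^j|+|a_{k-1}^i-a_{k-1}^j|+|W_k-w_k^j|\big),$$
$$W_{l+1}=W_l+\varepsilon_l(1-l\Delta_l)_+(\bar a_l-W_l)(1-W_l^2)\,\rho(z^1_{l+1},\dots,z^m_{l+1}).\tag{7.2}$$
These functions are continuous and symmetric, $|W_l|<1$, and $\Delta_l$ is non-decreasing in $l$.

If $y_1=\dots=y_m$, induction gives $\Delta_l=0$ and $W_l=w^1_l$. Otherwise there is an $L$ such that $L\Delta_L>1$ in a neighbourhood of $(y_1,\dots,y_m)$, and there $W_l=W_L$ for all $l\ge L$. Thus $\varphi=\lim_lW_l$ exists everywhere and is continuous off the diagonal.

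To prove continuity on the diagonal, fix $y=(z,a,w)$ and $\delta>0$, and write $w_\infty=\lim w_l$. Choose $L$ such that $2\varepsilon_L+1/L<\delta$ and $|w_l-w_\infty|<\delta$ for $l\ge L$. All tuples near $(y,\dots,y)$ satisfy $L\Delta_L<1$ and $\|w^1-w\|_\infty<\delta$. If such a tuple is diagonal, then $|\varphi-w_\infty|\le\delta$. If it is not, let $l\ge L$ be the last index with $l\Delta_l<1$. Then $\varphi=W_{l+1}$, and
$$|\varphi-w_\infty|\le|W_{l+1}-W_l|+|W_l-w_l^1|+|w^1_l-w_\infty|\le2\varepsilon_l+1/l+2\delta<3\delta .$$

*Step 3: the response.* Let $Z_l=(\zeta_{(l-1)m+1},\dots,\zeta_{lm})$ be the $l$-th block of scores, and let $a_l=\mathbb E(f(X)\mid Z_1,\dots,Z_l)$. By martingale convergence, $a_l\to F:=f(X)$. We claim that $w_l=w_l(Z,a)\to F$ almost surely.

By (7.1), $v_l=\operatorname{artanh}w_l$ satisfies
$$v_{l+1}=v_l+b\varepsilon_l(a_l-\tanh v_l)+\gamma_l,$$
where $\gamma_l$ differs from $\varepsilon_l(a_l-w_l)(\rho_0(Z_{l+1})-b)$ by at most $8\varepsilon_l^2$. The latter terms are martingale differences bounded by $4\varepsilon_l$, so $\sum_l\gamma_l$ converges almost surely. Put $u_l=v_l+\sum_{k\ge l}\gamma_k$. Then $u_l-v_l\to0$ and
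$$u_{l+1}-u_l=b\varepsilon_l\,(F-\tanh u_l+o(1)).$$

Fix $\delta>0$. For large $l$, the inequality $\tanh u_l\ge F+\delta$ implies $u_{l+1}\le u_l-b\delta\varepsilon_l/2$. Since $\sum\varepsilon_l=\infty$ and $F+\delta>-1$, that inequality fails infinitely often. Since the steps tend to zero, $\tanh u_l<F+2\delta$ for all large $l$. The lower bound is symmetric, which proves the claim.

Hence $Y=(Z,a,w)\in\mathcal Y$ almost surely; define $Y$ to be a fixed point of $\mathcal Y$ on the exceptional set. As $Y$ is a Borel function of $X$, we get $D(X)=\varphi(Y,\dots,Y)=f(X)$.

*Step 4: the projections.* Let $\omega_1,\dots,\omega_m$ be linearly dependent, and evaluate (7.2) at $Y_1,\dots,Y_m$. Then
$$W_{l+1}-W_l=C_l\,\rho(Z^1_{l+1},\dots,Z^m_{l+1}),$$
where $C_l$ is bounded and depends only on the first $l$ blocks of $X_1,\dots,X_m$. Moreover,
$$\langle\omega_j,X_j\rangle=\langle L_l\omega_j,Z^j_{l+1}\rangle+R_j,$$
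where $L_l:\mathcal H\to\mathbb R^m$ is linear and $R_j$ depends only on the other blocks. The vectors $L_l\omega_1,\dots,L_l\omega_m$ are linearly dependent. By independence of the blocks and Lemma 7.3,
$$\mathbb E\big[(W_{l+1}-W_l)e^{\mathrm i\sum_j\langle\omega_j,X_j\rangle}\big]=0 .$$
Summing over $l$ and using bounded convergence gives $\widehat\Phi(\omega_1,\dots,\omega_m)=0$. Lemma 7.2 yields (ii) and (iii). $\square$

**Proof of Corollary 3.3.** Build $Y_{i,n}$ from $G_i$ and the function $f(i/n,\nu(i/n)+\cdot)$ as in Step 3. Step 4 remains valid when the $m$ responses come from different functions, and the shifts only multiply the Fourier transform by a constant. Thus $\varphi(Y_{i_1,n},\dots,Y_{i_m,n})$ has conditional mean zero given the indices $\langle\theta_j,X_{i_j,n}\rangle$, $j\le m$. So $\mathbb ES_n(\varphi)=0$.

The indices have uniformly bounded densities, so
$$|\kappa_{ij}|\le C/(nh^2),\qquad\sum_i\mathbb E|\kappa_{ij}|\le C.$$
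Only pairs of tuples sharing a time contribute to the variance of $S_n(\varphi)$ or $S_n(1)$. By these two bounds, each pattern of $s\ge1$ shared times contributes $O((nh^2)^{-s})$. Both variances are therefore $O(1/(nh^2))$. Likewise,
$$\mathbb ES_n(1)=\prod_j\sum_i\mathbb E\kappa_{ij}+O(1/(nh^2))\longrightarrow\prod_j\Big(2p_j\int K_2\Big)>0,$$
where $p_j$ is the density of $\langle\theta_j,G_1\rangle$ at $\langle\theta_j,x_j-\nu(u_j)\rangle$. Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 4.1.** By Lemma 7.1 we may take $\varphi$ continuous. Then $\mu\mapsto\int\varphi\,d\mu^{\otimes m}$ is weakly continuous [3, Theorem 2.8]. Fix a countable family $\Psi$ of bounded continuous functions on $\mathcal Y$ that contains $1$ and determines weak convergence. Write $\zeta_l(x)=\langle x,e_l\rangle/\sqrt{\lambda_l}$.

In Steps 1 and 2, $k$ is arbitrary and we assume that $D(A'X)=0$ for all $A'\in\mathcal A_k$. Let $A\in\mathcal A_k$ depend on finitely many scores.

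*Step 1: adding noise.* We show that for all $t\in\mathbb R^k$ and all positive definite $\Sigma$,
$$\mathbb E\Big[\Phi\prod_{j=1}^m\phi_\Sigma(t-AX_j)\Big]=0.\tag{7.3}$$
Let $B_nx\in\mathbb R^k$ have $i$-th coordinate $n^{-1/2}\sum_{in<l\le(i+1)n}\zeta_l(x)$, and put $A_n=A+\Sigma^{1/2}B_n\in\mathcal A_k$. Prokhorov's theorem [14] states that standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. So the density $p_n$ of $\Sigma^{1/2}B_n$ under $Q$ tends to $\phi_\Sigma$ in $L^1$.

For large $n$, the maps $A$ and $B_n$ are independent under $Q$, so $A_n$ has a density. For $g\in L^1(Q)$, let $T_ng$ be the density of the image of $g\,dQ$ under $A_n$, and let
$$Tg(t)=\int g(x)\phi_\Sigma(t-Ax)\,Q(dx).$$
These operators are contractions from $L^1(Q)$ to $L^1(\mathbb R^k)$. If $g$ depends on finitely many scores, then $T_ng(t)=\int g(x)p_n(t-Ax)\,Q(dx)$ for large $n$, so $T_ng\to Tg$. By density, this holds for every $g\in L^1(Q)$.

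Apply this to $g_\psi=(d\mathbb P_X/dQ)\,\mathbb E(\psi(Y)\mid X=\cdot)$. Along a subsequence, $T_ng_\psi(t)\to Tg_\psi(t)$ for almost every $t$ and all $\psi\in\Psi$. Let $\mu_{n,t}$ be the law of $Y$ given $A_nX=t$. For almost every $t$ with $T_ng_1(t)>0$,
$$\int\psi\,d\mu_{n,t}=\frac{T_ng_\psi(t)}{T_ng_1(t)}\quad(\psi\in\Psi),\qquad\int\varphi\,d\mu_{n,t}^{\otimes m}=0.$$
Since $Tg_1>0$ everywhere, for almost every $t$ the laws $\mu_{n,t}$ converge weakly along the subsequence to the law proportional to $\mathbb E[\phi_\Sigma(t-AX);\,Y\in\cdot\,]$. This gives (7.3) for almost every $t$, and for every $t$ by continuity.

*Step 2: completeness.* For a matrix $\mathbf V$ with $m$ columns, put $s(\mathbf V)=(\mathbf V\mathbf 1,\mathbf V\mathbf V^\top)$, where $\mathbf 1=(1,\dots,1)^\top$. Take $\mathbf V=(AX_1,\dots,AX_m)$. Then (7.3) reads
$$\mathbb E\Big[\Phi\exp\Big(\langle\Sigma^{-1}t,\mathbf V\mathbf 1\rangle-\tfrac12\operatorname{tr}(\Sigma^{-1}\mathbf V\mathbf V^\top)\Big)\Big]=0.$$
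The pairs $(\Sigma^{-1}t,\Sigma^{-1})$ fill an open set of vectors and symmetric matrices. A finite signed measure whose Laplace transform converges absolutely and vanishes on an open set is zero; compare [11, Theorem 4.3.1]. Hence
$$\mathbb E(\Phi\mid s(\mathbf V))=0.\tag{7.4}$$

*Step 3: (i) implies (ii).* Let $O$ be independent of the observations, with the Haar law on the compact group $\mathbb O$ of orthogonal $m\times m$ matrices that fix $\mathbf 1$. For $\mathbf v\in\mathbb R^{m\times m}$, put
$$H(\mathbf v)=\mathbb E\exp(\mathrm i\operatorname{tr}(\mathbf vO)).$$
If $s(\mathbf v)=s(\mathbf v')$, the rows of $\mathbf v$ together with $\mathbf 1^\top$ have the same Gram matrix as the rows of $\mathbf v'$ together with $\mathbf 1^\top$. So $\mathbf v'=\mathbf vO'$ for some $O'\in\mathbb O$, and $H(\mathbf v')=H(\mathbf v)$. Since $s$ is continuous and proper, $H$ is a bounded continuous function of $s$.

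Fix $N$, and let $\mathbf U$ be the $N\times m$ matrix whose $j$-th column holds the first $N$ scores of $X_j$. For any $\Omega\in\mathbb R^{N\times m}$, the matrix $\Omega^\top\mathbf U$ equals $(AX_1,\dots,AX_m)$ for some $A\in\mathcal A_m$ depending on finitely many scores. This is where $m$ indices are needed. By (7.4) with $k=m$,
$$\mathbb E\big[\Phi\exp(\mathrm i\operatorname{tr}(\Omega^\top\mathbf UO))\big]=\mathbb E[\Phi H(\Omega^\top\mathbf U)]=0 .$$
As $\Omega$ is arbitrary, $\mathbb E(\Phi\mid\mathbf UO)=0$. Since $s(\mathbf UO)=s(\mathbf U)$, it follows that $\mathbb E(\Phi\mid s(\mathbf U))=0$. As $N\to\infty$, the $\sigma$-fields of $s(\mathbf U)$ increase to the one in (ii), and martingale convergence gives (ii).

*Step 4: (ii) implies (iii) and $D(X)=0$.* Suppose that $\mathbb E(\psi(Y)\mid V_n)\to\mathbb E(\psi(Y)\mid V)$ in probability for every $\psi\in\Psi$. Then $\mu_{V_n}\to\mu_V$ weakly, almost surely along a subsequence. So if every $D(V_n)$ vanishes, $D(V)$ does too.

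Let $V=AX$ for an arbitrary $A\in\mathcal A_k$. Put $V_\sigma=V+\sigma\mathsf N$, where $\mathsf N\sim N(0,I_k)$ is independent of $(X,Y)$. The product in (7.3) is a function of the two sums in (ii). Hence (7.3) holds with $\Sigma=\sigma^2I_k$, which says that $D(V_\sigma)=0$.

Write $g(V)=\mathbb E(\psi(Y)\mid V)$. Then
$$\mathbb E(\psi(Y)\mid V_\sigma)=\mathbb E(g(V)\mid V_\sigma)\to g(V)\quad\text{in }L^1\text{ as }\sigma\to0.$$
Indeed, for bounded Lipschitz $g$ the $L^1$ distance is at most $2\,\mathbb E|g(V)-g(V_\sigma)|$, and such functions are dense in $L^1(\mathbb P_V)$. This proves (iii), which trivially implies (i). Taking for $V_n$ the first $n$ scores and using martingale convergence gives $D(X)=0$.

For the last assertion, make both kernels continuous by Lemma 7.1, and take the responses $Y,Y'$ conditionally independent given $X$. Apply the result to the response $(Y,Y')$ and the difference of the two kernels. $\square$

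**Proof of Theorem 4.3.** Put $\Xi=X_1-X_2$. We construct an even, bounded, continuous $w:\mathcal H\to\mathbb R$ with $w(0)=1$ such that, for every $A\in\mathcal A_{k,c}$,
$$\text{the signed measure }\ \mathbb E[w(\Xi);\,A\Xi\in\cdot\,]\ \text{ vanishes on }\{|t|<1\}.\tag{7.5}$$

Choose $N>k$ with $N-k$ even and $k\lambda_{N+1}\le c/2$. Split $x\in\mathcal H$ into its first $N$ coordinates $x'\in\mathbb R^N$ along $(e_l)$, the next coordinate $x_*$, and the orthogonal remainder $x''$. Let $p$ be the Gaussian density of $(\Xi',\Xi_*)$.

Take an even continuous $u$ supported in $[-1,1]$, with $u(0)=1$, that is orthogonal to all polynomials of degree at most $N-k+2$. It exists because evaluation at zero is not a linear combination of finitely many integrals against bounded functions. With $R^2=2\lambda_1(1+2\sqrt k)^2/c$, set
$$w(x)=C\,\frac{(R^2-|x'|^2)_+\,u(x_*)\,(1-\|x''\|)_+}{p(x',x_*)},$$
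where $C$ makes $w(0)=1$.

Let $A\in\mathcal A_{k,c}$, and let $A'$ be its restriction to the first $N$ coordinates. Since $\|A\|\le\sqrt k$,
$$cI\preceq\operatorname{Cov}(AX)\preceq\lambda_1A'A'^\top+k\lambda_{N+1}I,$$
so $A'A'^\top\succeq cI/(2\lambda_1)$. The image of $(R^2-|x'|^2)_+\,dx'$ under $A'$ has a density $q$ proportional to
$$\big(R^2-t^\top(A'A'^\top)^{-1}t\big)_+^{1+(N-k)/2}.$$
On the ball $|t|\le1+2\sqrt k$, this is a polynomial of degree $N-k+2$. The measure in (7.5) has density
$$C\,\mathbb E\Big[(1-\|\Xi''\|)_+\int q(t-x_*Ae_{N+1}-A\Xi'')\,u(x_*)\,dx_*\Big].$$
If $|t|<1$, $|x_*|\le1$ and $\|\Xi''\|\le1$, the argument of $q$ stays in that ball. The inner integral is then zero, which proves (7.5).

Now write $X=LAX+X^0$, with $L$ linear and $X^0$ centred Gaussian and independent of $AX$. The measure in (7.5) has the continuous density $\mathbb E[w(Lt+X_1^0-X_2^0)]\,\phi_{2\operatorname{Cov}(AX)}(t)$. Hence $\mathbb Ew(X_1^0-X_2^0)=0$.

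Let $\varphi(y_1,y_2)=f((y_1+y_2)/2)\,w(y_1-y_2)$, so that $D(X)=f(X)$. The sum and difference of $X_1^0$ and $X_2^0$ are independent. Therefore, at $AX=t$,
$$D(AX)=\mathbb Ef\big(Lt+(X_1^0+X_2^0)/2\big)\;\mathbb Ew(X_1^0-X_2^0)=0.\qquad\square$$

**Proof of Proposition 4.5.** (a) Take $Y=X$ and $\varphi(y_1,y_2)=\sum_{l=0}^dc_le^{-l|y_1-y_2|^2}$, where the $c_l$ solve the Vandermonde system
$$\sum_lc_l(1+4l)^{-j/2}=\mathbb 1\{j=0\},\qquad j=0,\dots,d.$$
Suppose $A$ has rank $d-j$. Given $AX$, the squared distance between two conditionally independent copies of $X$ has the law of $2\chi_j^2$. So $D(AX)$ is the left side of the $j$-th equation. It is zero for $j\ge1$, while $D(X)=1$.

(b) Take $Y=S$, which is a function of $X$ by the law of large numbers. Let
$$\varphi(s_1,s_2)=\psi(s_1+s_2)\,w\Big(\frac{s_1-s_2}{s_1+s_2}\Big),$$
where $\psi\not\equiv0$ is continuous and supported in $[3,5]$. As in the preceding proof, choose $w$ even, continuous and supported in $[-1/5,1/5]$, with
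$$w(0)=1,\qquad\int w(v)(1-v^2)^{j/2}dv=0\quad(0\le j\le k).$$
Then $\varphi$ is supported in $[1,3]^2$ and $D(X)=\psi(2S)$.

If $\operatorname{Cov}(AG)$ has rank $j$, the conditional density of $S$ given $AX$ is proportional to $s^{j/2}e^{-\tau s}$ on $[1,3]$, where $\tau\ge0$ depends on $AX$. Substitute $s_{1,2}=\sigma(1\pm v)/2$, with Jacobian $\sigma/2$. The integral defining $D(AX)$ factorizes, and its factor in $v$ is zero. $\square$

**Proof of Theorem 5.1.** *(b) implies (a).* Choose $B$-orthogonal elements of $\mathcal V$ on which $B$ has opposite signs. Since the rank is at least three, $B$ does not vanish on their $B$-orthogonal complement in $\mathcal V$. After scaling and relabelling, we obtain $B$-orthogonal $g_0,g_1,g_2\in\mathcal V$ with
$$B(g_0,g_0)=-B(g_1,g_1)=-B(g_2,g_2)=\tau\ne0.$$
For $m=2$, the matrix in the proof of Lemma 7.3 is
$$M(z)=\begin{pmatrix}\alpha_0+\alpha_1&\alpha_2\\ \alpha_2&\alpha_0-\alpha_1\end{pmatrix},\qquad(\alpha_0,\alpha_1,\alpha_2)=e^{-|z|^2/2}\,(1-|z|^2,\ z_2^2-z_1^2,\ -2z_1z_2).$$
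Let $Z=(\zeta_1,\zeta_2)$. Give $Y$ the conditional density $1+\delta\sum_l\alpha_l(Z)g_l$ with respect to $P$, where $\delta>0$ is small enough to make it positive. By (7.6) at $\omega=0$, each $\alpha_l(Z)$ is centred, so $Y\sim P$.

Polarizing $\det M=\alpha_0^2-\alpha_1^2-\alpha_2^2$ gives
$$\mathbb E(\Phi\mid X_1,X_2)=-4\tau\delta^2\rho(Z^1,Z^2),\qquad D(X)=\tau\delta^2(1-2|Z|^2)e^{-|Z|^2},$$
where $Z^j$ is computed from $X_j$. Lemmas 7.3 and 7.2 give $D(\langle X,\theta\rangle)=0$ and $r^{(2)}(\varphi,\cdot,(\theta,\theta))=0$ for every $\theta$.

*(a) implies (b).* Apply (7.4) with $k=1$ and $m=2$. The statistic $(V_1+V_2,V_1^2+V_2^2)$ determines the unordered pair $\{V_1,V_2\}$. By symmetry of $\varphi$, we get $\widehat\Phi(s\omega,t\omega)=0$ for real $s,t$ and for $\omega$ in the span of the $e_l$. This extends to all $\omega\in\mathcal H$ by continuity, because $X$ lies in the closure of that span.

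Extend $B$ bilinearly to complex functions. Put $q_\omega(Y)=\mathbb E(e^{\mathrm i\langle\omega,X\rangle}\mid Y)$ and $g_\omega=q_\omega-\int q_\omega\,dP$. Since $B(q_\omega,1)=\widehat\Phi(\omega,0)=0$, the real and imaginary parts of $g_\omega$ lie in $\mathcal V$, and
$$\widehat\Phi(\omega,\omega')=B(g_\omega,g_{\omega'}).$$
Suppose that (b) fails. There are two cases.

If $B$ is semidefinite on $\mathcal V$, we use
$$0=\widehat\Phi(\omega,-\omega)=B(\operatorname{Re}g_\omega,\operatorname{Re}g_\omega)+B(\operatorname{Im}g_\omega,\operatorname{Im}g_\omega).$$
Both terms vanish, and the Cauchy–Schwarz inequality gives $\widehat\Phi\equiv0$.

If $B$ is indefinite of rank two on $\mathcal V$, there are $v_1,v_2\in\mathcal V$ such that, on $\mathcal V$,
$$B(g,g')=B(g,v_1)B(g',v_2)+B(g,v_2)B(g',v_1).$$
The functions
$$\ell_j(\omega)=B(g_\omega,v_j)=\mathbb E\Big[e^{\mathrm i\langle\omega,X\rangle}\int\varphi(Y,y)v_j(y)\,P(dy)\Big]$$
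are analytic along every line, because $X$ is Gaussian. They satisfy $2\ell_1(\omega)\ell_2(\omega)=\widehat\Phi(\omega,\omega)=0$. If $\ell_1(\omega)\ne0$ and $\ell_2(\omega')\ne0$, restricting to a line through $\omega$ and $\omega'$ gives a contradiction. So one of them vanishes identically, and again $\widehat\Phi\equiv0$.

In both cases $\mathbb E(\Phi\mid X_1,X_2)=0$. Lemma 7.2 gives $D(X)=0$, contrary to (a). $\square$

### Technical lemmas

**Lemma 7.1.** *Under Assumption 3, there is a model with the same covariate and a continuous kernel that has the same $\mathbb E(\Phi\mid X_1,\dots,X_m)$, and the same $D(V)$ for every Borel function $V$ of $X$.*

*Proof.* Suppose that $Y$ has conditional density $q(X,\cdot)$ with respect to $\mathbb P_Y$. The probability densities form a closed subset of the separable space $L^1(\mathbb P_Y)$. Take the response $\tilde Y=q(X,\cdot)$ in this set, with the bounded continuous kernel
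$$\tilde\varphi(q_1,\dots,q_m)=\int\varphi(\mathbf y)\prod_jq_j(y_j)\,\mathbb P_Y(dy_j).$$
The first assertion is immediate. By the tower property, $\mu_V$ is the mixture of the laws $\tilde Y\,d\mathbb P_Y$ under the conditional law of $\tilde Y$ given $V$. The second assertion follows from Fubini's theorem. $\square$

**Lemma 7.2.** *Let Assumption 3 hold, let $V$ be a Borel function of $X$, and let $V_j$ be the same function of $X_j$. If $\mathbb E(\Phi\mid V_1,\dots,V_m)=0$, then $D(V)=0$. In particular, if $\widehat\Phi$ vanishes on linearly dependent tuples, conclusions (ii) and (iii) of Theorem 3.1 hold.*

*Proof.* Take $\varphi$ continuous, and let $\Lambda$ be the law of $\mu_V$ on the Polish space of probability measures on $\mathcal Y$. The function $(\mu_1,\dots,\mu_m)\mapsto\int\varphi\,d\mu_1\cdots d\mu_m$ is continuous and vanishes $\Lambda^{\otimes m}$-almost everywhere. It therefore vanishes on $(\operatorname{supp}\Lambda)^m$, which contains $(\mu_V,\dots,\mu_V)$ almost surely.

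If $A\in\mathcal A_{m-1}$, the vectors $A^*t_1,\dots,A^*t_m$ are always linearly dependent. So are $t_1\theta_1,\dots,t_m\theta_m$ when the $\theta_j$ are. Uniqueness of Fourier transforms gives $\mathbb E(\Phi\mid AX_1,\dots,AX_m)=0$ in the first case and $r^{(m)}(\varphi,\cdot,\boldsymbol\theta)=0$ in the second. $\square$

**Lemma 7.3.** *Let $m\ge2$, and let $Z^1,\dots,Z^m$ be independent $N(0,I_m)$ vectors. There is a continuous symmetric $\rho:(\mathbb R^m)^m\to[-1,1]$ such that*
$$\mathbb E\big[\rho(Z^1,\dots,Z^m)e^{\mathrm i\sum_j\langle\omega_j,Z^j\rangle}\big]=0$$
*for all linearly dependent $\omega_1,\dots,\omega_m\in\mathbb R^m$, while $\rho_0(z)=\rho(z,\dots,z)$ has mean $b=\mathbb E\rho_0(Z^1)>0$.*

*Proof.* Let $M(z)=(I-2zz^\top)e^{-|z|^2/2}$, which has operator norm at most $2$. Its product with the normal density is $-\frac12(2\pi)^{-m/2}\nabla^2e^{-|z|^2}$, where $\nabla^2$ denotes the Hessian. Hence
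$$\mathbb E\big[M(Z^1)e^{\mathrm i\langle\omega,Z^1\rangle}\big]=2^{-m/2-1}e^{-|\omega|^2/4}\,\omega\omega^\top.\tag{7.6}$$
With $\mathsf e_1,\dots,\mathsf e_m$ the standard basis, the mixed discriminant
$$\operatorname{mix}(M_1,\dots,M_m)=\frac1{m!}\sum_\pi\det(M_{\pi(1)}\mathsf e_1,\dots,M_{\pi(m)}\mathsf e_m)$$
is symmetric and multilinear. It satisfies
$$\operatorname{mix}(M,\dots,M)=\det M,\qquad\operatorname{mix}(\omega_1\omega_1^\top,\dots,\omega_m\omega_m^\top)=\frac{\det(\omega_1,\dots,\omega_m)^2}{m!}.$$
Put $\rho(z^1,\dots,z^m)=-2^{-m}\operatorname{mix}(M(z^1),\dots,M(z^m))$. Hadamard's inequality gives $|\rho|\le1$, and (7.6) gives the first assertion. Finally, $\rho_0(z)=2^{-m}(2|z|^2-1)e^{-m|z|^2/2}$, so
$$b=2^{-m}(m-1)(m+1)^{-m/2-1}>0.\qquad\square$$

The standard facts on probability measures on Polish and Hilbert spaces used above can be found in [3, 12].
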